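\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\M}{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[What does an effective diffusivity measure?]{What Does an Effective Diffusivity Measure? Exact Minimax Risk for Reaction-Diffusion Networks Observed in One Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fluorescence signal may add up several species that diffuse at different rates. We study this situation for stochastic reaction-diffusion networks in dimension $d\le2$ with independent additive noises and unknown, sufficiently regular kinetics. The data are $N$ Fourier modes of the sum, observed continuously on a fixed time interval. The usual spectral estimator converges to the noise-weighted harmonic mean of the diffusivities. The corresponding arithmetic mean can be recovered as well. If the diffusivities lie in a known interval $[a,b]\subset(0,\infty)$ and the number of species is unrestricted, its minimax mean squared error is asymptotic to
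\[
\frac{2b}{K(a/b)}\,\frac{\log n}{n},
\]
where $n\asymp N^{1+2/d}$ is the effective sample size and $K$ is the complete elliptic integral of the first kind. We find the exact asymptotic risk for every moment of order $p\ge1/2$, show that the nonzero orders in $[-1,1/2)$ have the parametric rate, and determine the minimax rates for the distribution of the diffusivities.
\end{abstract}

\maketitle

\section{Introduction}

This paper asks what a diffusivity estimator measures when several species contribute to the observed field, and what else can be learned from the same data. The question comes from the work of Pasemann, Flemming, Alonso, Beta and Stannat \cite{PFA}, who fitted a stochastic activator-inhibitor model to recordings of actin waves in \emph{Dictyostelium discoideum}. They caution that their estimate is an effective quantity, to which many components of the signaling network contribute. In their theory the observed variable has a single diffusivity, so the relation between the effective value and the individual ones is left unspecified.

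To make this relation precise, consider a network
\begin{equation}\label{eq:model}
\dd U^j_t=(D_j\Delta U^j_t+F^j_t)\,\dd t+\sigma_j(-\Delta)^{-\gamma}\dd W^j_t,\qquad j=1,\dots,m,
\end{equation}
on a periodic domain of dimension $d\le2$, with independent noises. The reaction terms $F^j$ are unknown. They may couple the species to each other and to hidden ones, and they are subject only to a regularity condition. We observe the first $N$ Fourier modes of
\[
X=U^1+\dots+U^m
\]
continuously on $[0,T]$, without measurement noise. Brightness factors are absorbed into the $U^j$. Neither $m$ nor the $\sigma_j$ are known, and we assume $D_j\in[a,b]$ for given $0<a<b$. The objects of interest are the distribution of diffusivities and its moments,
\[
\mu=\sum_{j=1}^m\frac{\sigma_j^2}{\sigma^2}\,\delta_{D_j},\qquad \sigma^2=\sum_{j=1}^m\sigma_j^2>0,\qquad M_p=\int D^p\mu(\dd D).
\]

We first show that the linear estimator of \cite{PFA} converges to the harmonic mean $1/M_{-1}$ (Theorem~\ref{thm:harm}). This mean is dominated by the slow species. In a natural exchange model, however, transport over long distances is governed by the arithmetic mean $M_1$, see Section~\ref{sec:appl}. The information on $M_1$ sits in the correlation between increments of a mode at vanishing time lag, which makes it harder to extract.

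Our main result is the exact cost of doing so. Let $n=T\sum_{k\le N}\lambda_k$, where the $\lambda_k$ are the Laplace eigenvalues, and put
\[
\kappa=\frac{b}{K(a/b)},\qquad K(x)=\int_0^1\frac{\dd t}{\sqrt{(1-t^2)(1-x^2t^2)}}.
\]
The minimax mean squared error for $M_p$ is of order $1/n$ for nonzero $p\in[-1,1/2)$. For $p\ge1/2$ it is asymptotically equivalent to
\begin{equation}\label{eq:rate}
r_N(p)=\begin{cases}
\dfrac4\pi\,\dfrac{\log\log n}{n},&p=\frac12,\\[2ex]
\dfrac{4}{(2p-1)\Gamma(p)^2}\,\dfrac{(\frac\kappa2\log n)^{2p-1}}{n},&p>\frac12
\end{cases}
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:minimax}). In particular $r_N(1)=2\kappa\log n/n$. For $p\ge1/2$ the optimal estimators are asymptotically normal, with a variance that involves no unknown quantity. Ignorance of the kinetics does not change the constant. On the other hand, allowing additional species of arbitrarily small fixed total weight already causes the full loss. If at most $m\ge2$ diffusivities are present, the risk for $M_1$ is of order $\min(m,\log n)/n$. Finally, $\mu$ itself can be estimated in finite time, and we give the optimal Wasserstein rates (Theorem~\ref{thm:species}).

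Spectral drift estimation for linear equations was developed in \cite{HR} and extended to nonlinear ones in \cite{CGH,PS,PFA,PBS}, where our splitting argument comes from. Minimax rates are known for the coefficients of a single linear equation, from local measurements \cite{ATW} and under measurement noise \cite{PR}. Hidden components are treated in \cite{ABJR,PFA,GG}. In all these works the observed component has one diffusion operator. Without reactions, a mode of $X$ is a sum of Ornstein--Uhlenbeck processes. The closest statistical problem is therefore the disaggregation of autoregressive processes, for which orthogonal series estimators of the mixing density are studied in \cite{LOPV,CLP}. Reading a mean diffusivity off the short-time behaviour of a correlation function is the idea of the cumulant method in light scattering \cite{Ko}. We are not aware of an exact minimax risk for moments of the mixing distribution in either setting.

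Several tools are borrowed. Exact constants with logarithmic losses are familiar from the estimation of analytic functions \cite{GLT}. Our lower bound follows the principle of the hardest one-dimensional subfamily \cite{DL} and uses the van Trees inequality \cite{GL}. The extremal points behind $\kappa$ come from rational approximation \cite{Ba,ST}, and the reproducing kernel for exponential sums is classical, cf.\ \cite{BEZ}. For $\mu$ itself we adapt the moment method of Wu and Yang \cite{WY}; the rate for fixed $m$ is the one found for finite mixtures by Heinrich and Kahn \cite{HK}.

Section~\ref{sec:theory} contains the model, the estimators and the minimax theory. Section~\ref{sec:appl} interprets the results for intracellular data, and Section~\ref{sec:disc} discusses their limits. The more technical proofs are collected in the appendix.

\section{Diffusivity Estimation for Networks Observed in One Channel}\label{sec:theory}

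\subsection{The Model and Basic Properties}

Let $d\in\{1,2\}$ and let $\mathcal D\subset\mathbb R^d$ be a rectangle with periodic boundary conditions. The nonzero eigenvalues of $-\Delta$ are $\lambda_1\le\lambda_2\le\cdots$, with real orthonormal eigenfunctions $\Phi_k$. We write $P_N$ for the projection onto $\Phi_1,\dots,\Phi_N$ and
\[
|v|_r^2=\langle v,1\rangle^2+\sum_k\lambda_k^r\langle v,\Phi_k\rangle^2
\]
for the Sobolev norm. The symbols $\asymp$ and $\sim$ mean that the ratio is bounded above and below, and that it tends to one, respectively. Put $\ell_k=T\lambda_k$, so that $n=n_N=\sum_{k\le N}\ell_k$. Since $\lambda_k\asymp k^{2/d}$ and $d\le2$,
\begin{equation}\label{eq:Nn}
n\asymp N^{1+2/d},\qquad N/n\lesssim n^{-1/2}.
\end{equation}

In \eqref{eq:model}, the $W^j$ are independent cylindrical Wiener processes, $\sigma_j\ge0$, and $\gamma>d/4$ as in \cite{PFA}. The operator $(-\Delta)^{-\gamma}$ annihilates constants. The initial values are deterministic and the $F^j$ are progressively measurable. For $R>0$ and $\beta\in(0,1]$ we impose the following condition.
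\begin{itemize}
\item[$(F_{R,\beta})$] There are $R_j\ge0$ with $\sum_jR_j\le R\sigma$ such that $|U^j_0|_{2\gamma+2}\le R_j$ and, for all $N$ and $t,t'\in[0,T]$,
\begin{align*}
\big\|\,|P_NF^j_t|_{2\gamma+1}\big\|_{L^4(\Omega)}&\le R_j\sqrt N,\\
\big\|\,|P_N(F^j_t-F^j_{t'})|_{2\gamma+1}\big\|_{L^4(\Omega)}&\le R_j\sqrt N\,(\lambda_N|t-t'|)^\beta.
\end{align*}
\end{itemize}
The stochastic convolution satisfies bounds of the same form, so the condition says that the reaction terms are as regular as the solution.

Fix $\mathcal D,T,\gamma,a,b,R,\beta$. Let $\M$ be the class of all such models, with any $m$, any $\sigma_j$ and any $D_j\in[a,b]$. Constants may depend on the fixed quantities and on $p$, but not on the model. We call a model \emph{linear} if all $F^j$ and $U^j_0$ vanish. Every finitely supported probability measure on $[a,b]$ is the $\mu$ of a linear model in $\M$.

\subsubsection{Networks with Smooth Kinetics}

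The class contains nonlinear networks with hidden species and global feedback.

\begin{proposition}\label{prop:kin}
Let $U=(U^1,\dots,U^{m'})$, $m'\ge m$, solve \eqref{eq:model} for $j\le m'$, with positive diffusivities, $U_0\in H^{2\gamma+2}$ and finite sums
\[
F^j_t=\sum_l\psi_l\big(|U^1_t|_0,\dots,|U^{m'}_t|_0\big)\,f_{jl}(U_t).
\]
Suppose that the $\psi_l$ are bounded and Lipschitz, and that the $f_{jl}$ are smooth with bounded derivatives of every positive order. Then the first $m$ components satisfy $(F_{R,\beta})$ for some $R,\beta$.
\end{proposition}

See Appendix~\ref{app:kin} for the proof. Now suppose that the $f_{jl}$ are merely smooth and that the solution is almost surely bounded on $[0,T]\times\mathcal D$. With probability arbitrarily close to one, it agrees with the solution of a system with truncated kinetics. Hence our statements on convergence in probability and in distribution also hold in this case. This covers the FitzHugh--Nagumo system of \cite{PFA}, for which $m=1$ and $m'=2$.

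\subsubsection{Rescaling and Splitting}

The quadratic variation of $\langle X,\Phi_k\rangle$ is $q_kt$ with $q_k=\sigma^2\lambda_k^{-2\gamma}$. Thus the processes
\[
y_k(t)=(\lambda_k/q_k)^{1/2}\langle X_{t/\lambda_k},\Phi_k\rangle,\qquad 0\le t\le\ell_k,
\]
can be computed from the data without knowing $\sigma$ or $\gamma$. They have quadratic variation $t$. From now on $\|\cdot\|$ is the $L^2$-norm on $(0,\ell_k)$ or $(0,\infty)$, and $*$ is convolution on the half-line.

Write $y_k=\bar y_k+\tilde y_k$, where $\bar y_k$ belongs to the linear model with the same noise. Then
\[
\bar y_k=\sum_j\frac{\sigma_j}\sigma\,\xi_{j,k},\qquad \dd\xi_{j,k}=-D_j\xi_{j,k}\,\dd t+\dd w_{j,k},\quad\xi_{j,k}(0)=0,
\]
with independent Brownian motions $w_{j,k}$. The covariance function of $\xi_{j,k}$ is $(e^{-D_j|t-t'|}-e^{-D_j(t+t')})/(2D_j)$. Differentiating it, we see that $\dd\bar y_k$ has a covariance operator $Q_k$ on $L^2(0,\ell_k)$ such that $I-Q_k$ has the kernel
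\begin{equation}\label{eq:Q}
\frac12\int D\big(e^{-D|t-t'|}+e^{-D(t+t')}\big)\mu(\dd D).
\end{equation}
This kernel is positive semidefinite. So $0\le Q_k\le I$, and $\|I-Q_k\|_\HS^2\lesssim\ell_k$.

Let $\Pi_L$ be the orthogonal projection of $L^2(0,\ell_k)$ onto the step functions with $L$ steps of equal length.

\begin{lemma}\label{lem:nonlin}
For all $N$ and all integers $L\ge\lambda_N$,
\begin{align*}
\Big\|\sum_{k\le N}\lambda_k\big(\|\tilde y_k\|^2+\|\tilde y_k'\|^2+\sup_t\tilde y_k(t)^2\big)\Big\|_{L^2(\Omega)}&\lesssim N,\\
\Big\|\sum_{k\le N}\lambda_k\|(I-\Pi_L)\tilde y_k'\|^2\Big\|_{L^2(\Omega)}&\lesssim N(\lambda_N/L)^{2\beta}.
\end{align*}
\end{lemma}

\begin{proof}
We have $\tilde y_k=\sum_j\tilde y^j_k$, where
\[
(\tilde y^j_k)'=-D_j\tilde y^j_k+f^j_k,\qquad f^j_k(t)=\sigma^{-1}\lambda_k^{\gamma-1/2}\langle F^j_{t/\lambda_k},\Phi_k\rangle.
\]
The energy estimate bounds $\|\tilde y^j_k\|$, $\|(\tilde y^j_k)'\|$ and $\sup|\tilde y^j_k|$ by a constant times $\|f^j_k\|+|\tilde y^j_k(0)|$. Moreover,
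\[
\sum_{k\le N}\lambda_k\big(\|f^j_k\|^2+\tilde y^j_k(0)^2\big)\le\sigma^{-2}\Big(\int_0^T|P_NF^j_t|^2_{2\gamma+1}\dd t+|U^j_0|^2_{2\gamma+2}\Big).
\]
The triangle inequality in $j$ gives the first claim. For the second, use $\|(I-\Pi_L)\tilde y^j_k\|\le(\ell_k/L)\|(\tilde y^j_k)'\|$ and
\[
\sum_{k\le N}\lambda_k\|(I-\Pi_L)f^j_k\|^2\le\frac{L}{\sigma^2T}\sum_{\mathcal J}\iint_{\mathcal J\times\mathcal J}|P_N(F^j_t-F^j_{t'})|^2_{2\gamma+1}\dd t\,\dd t',
\]
where $\mathcal J$ runs through the $L$ equal subintervals of $[0,T]$.
\end{proof}

\subsection{Statistical Inference: The Spectral Estimator}

The linear estimator of \cite{PFA}, with contrast parameter $\alpha$, is
\[
\hat\theta^N=-\frac{\int_0^T\langle(-\Delta)^{1+2\alpha}P_NX_t,\dd P_NX_t\rangle}{\int_0^T|(-\Delta)^{1+\alpha}P_NX_t|_0^2\,\dd t}.
\]
Its denominator is related to the case $x=0$ of the statistics
\[
Y_N(x)=\frac2n\sum_{k\le N}\|y_k-xe^{-x\cdot}*y_k\|^2,\qquad 0\le x\le1.
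\]

\begin{lemma}\label{lem:Y}
Uniformly in $x\in[0,1]$,
\[
\Big\|Y_N(x)-\int\frac{\mu(\dd D)}{D+x}\Big\|_{L^2(\Omega)}\lesssim n^{-1/2}.
\]
\end{lemma}

\begin{proof}
The filter $y\mapsto y-xe^{-x\cdot}*y$ has transfer function $s/(s+x)$, so it is a contraction. It maps $\xi_{j,k}$ to $\chi_{D_j}*\dd w_{j,k}$, where $\chi_D=e^{-D\cdot}-xe^{-x\cdot}*e^{-D\cdot}$. The Laplace transform of $\chi_D$ is $s/((s+x)(s+D))$. It is bounded by $1/a$ on the imaginary axis, and
\begin{equation}\label{eq:stieltjes}
\|\chi_D\|^2=\frac1{2\pi}\int_{\mathbb R}\frac{\omega^2\,\dd\omega}{(\omega^2+x^2)(\omega^2+D^2)}=\frac1{2(D+x)}.
\end{equation}
Young's inequality with the weight $(1+t)^{1/2}$ gives $\int t\chi_D^2\,\dd t\lesssim1$, because $\int(1+t)x^2e^{-2xt}\dd t\le1$. Hence the squared norm of the filtered $\bar y_k$ has mean $\frac{\ell_k}2\int(D+x)^{-1}\mu(\dd D)+O(1)$. Its variance is at most $2a^{-2}$ times this mean. These terms are independent in $k$.

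The remaining terms are bounded by $\frac2n\sum_k(2\|\bar y_k\|\|\tilde y_k\|+\|\tilde y_k\|^2)$. By Lemma~\ref{lem:nonlin} and the Cauchy--Schwarz inequality with weights $\lambda_k^{\pm1}$, this is $O(N/n)$ in $L^2(\Omega)$. Now apply \eqref{eq:Nn}.
\end{proof}

\begin{theorem}\label{thm:harm}
Let $\alpha>\gamma-d/4-1/2$. For every model in $\M$,
\[
\hat\theta^N\xrightarrow{\ \mathbb P\ }\frac1{M_{-1}}=\frac{\sum_j\sigma_j^2}{\sum_j\sigma_j^2/D_j}.
\]
For $\alpha=\gamma$ the error is $O_{\mathbb P}(n^{-1/2})$.
\end{theorem}

\begin{proof}
With $w_k=\lambda_k^{2\alpha-2\gamma}$, It\^o's formula gives
\[
\hat\theta^N=\frac{\sum_{k\le N}w_k\big(\ell_k+y_k(0)^2-y_k(\ell_k)^2\big)}{2\sum_{k\le N}w_k\|y_k\|^2}.
\]
Without the weights, Lemmas~\ref{lem:nonlin} and~\ref{lem:Y} show that numerator and denominator equal $n$ and $nM_{-1}$, up to errors $O(\sqrt n)$ in $L^1(\Omega)$. This settles $\alpha=\gamma$.

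In general, the condition on $\alpha$ gives $w_Nn_N\asymp\sum_{k\le N}w_k\ell_k\to\infty$. Since $(w_k)$ is monotone,
\[
\sum_{k<N}|w_{k+1}-w_k|\,n_k=\Big|w_Nn_N-\sum_{k\le N}w_k\ell_k\Big|.
\]
Summation by parts therefore shows that the weighted errors are $o(\sum_{k\le N}w_k\ell_k)$ in $L^1(\Omega)$.
\end{proof}

\subsection{Statistical Inference: Moments of the Diffusivity}

By a \emph{kernel} we mean a real linear combination $h$ of functions $t^le^{-zt}$ with $z>0$ and integer $l\ge0$. We write
\[
\hat h(s)=\int_0^\infty e^{-st}h(t)\,\dd t,\qquad[h]=\sup_{\omega\in\mathbb R}|\hat h(\ii\omega)|.
\]
If $h$ is a combination of $J$ pure exponentials, the Hankel operator with kernel $h(t+t')$ on $L^2(0,\infty)$ has rank at most $J$ and norm at most $[h]$. Computing its Hilbert--Schmidt norm yields
\begin{equation}\label{eq:hankel}
\int_0^\infty t\,h(t)^2\,\dd t\le J[h]^2.
\end{equation}

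Formula \eqref{eq:Q} suggests correlating the increments of each mode by means of the It\^o integral
\[
S_N(h)=-\frac2n\sum_{k\le N}\int_0^{\ell_k}\int_0^th(t-t')\,\dd y_k(t')\,\dd y_k(t).
\]
Let $Z_N(h)$ be the same expression with $\bar y_k$ in place of $y_k$, minus its mean.

\begin{proposition}\label{prop:S}
For every $\epsilon>0$ there is $C_\epsilon$ such that, for all models in $\M$, all $N$ and all kernels $h$,
\[
\Big\|S_N(h)-\int D\hat h(D)\mu(\dd D)-Z_N(h)\Big\|_{L^2(\Omega)}\le\frac{\epsilon\|h\|+C_\epsilon[h]}{\sqrt n}.
\]
Furthermore, $\E Z_N(h)^2\le4\|h\|^2/n$. If $h_N$ is a combination of at most $n/N$ exponentials and $[h_N]=o(\|h_N\|)$, then
\[
\frac{\sqrt n}{2\|h_N\|}Z_N(h_N)\xrightarrow{d}\mathcal N(0,1).
\]
\end{proposition}

The proof is in Appendix~\ref{app:S}. The small factor $\epsilon$ is essential. For $d=2$, a direct estimate of the reaction terms only gives a bound of the same order as the fluctuation. The gain comes from the fact that our kernels oscillate faster in time than the reaction terms do.

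To estimate $M_1$ we need $\hat h$ to be within about $n^{-1/2}$ of $1$ on $[a,b]$, with $\|h\|$ as small as possible. We achieve this by interpolation. For distinct nodes $z_1,\dots,z_J\in[a,b]$ put
\[
B(s)=\prod_{l=1}^J\frac{s-z_l}{s+z_l},\qquad B_l(s)=\frac{s+z_l}{s-z_l}B(s),\qquad A=2\sum_{l=1}^Jz_l\asymp J.
\]
We call the nodes \emph{Fekete nodes} if they maximize $\prod_{l\ne l'}|z_l-z_{l'}|/(z_l+z_{l'})$.

\begin{lemma}\label{lem:fekete}
There is $V=V(a,b)>0$ such that Fekete nodes satisfy, as $J\to\infty$,
\[
\max_{[a,b]}|B|=e^{-VJ(1+o(1))},\qquad\min_l|B_l(z_l)|\ge e^{-VJ},\qquad A\sim\kappa VJ.
\]
\end{lemma}

For general $p>-1$, $p\ne0$, we first remove a part of $D^p$ that Lemma~\ref{lem:Y} can handle. With $c_p=\sin(\pi p)/\pi$, define $\phi_p$ by
\begin{equation}\label{eq:split}
D^p=c_p\Big(\frac1p-\int_0^1\frac{x^p\,\dd x}{D+x}\Big)+D\phi_p(D).
\end{equation}
For integer $p$ this means $\phi_p(D)=D^{p-1}$. Let $\mathcal E$ be the span of the functions $e^{-z_lt}$. Their Gram matrix is invertible, so there is a unique $h\in\mathcal E$ with $\hat h(z_l)=\phi_p(z_l)$ for all $l$. We call it the \emph{interpolating kernel}. For $p=1$ it is given by $\hat h=1-B$. Set
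\[
v_{1/2}(A)=\frac{\log A}\pi,\qquad v_p(A)=\frac{A^{2p-1}}{(2p-1)\Gamma(p)^2}\quad(p>1/2).
\]

\begin{lemma}\label{lem:kernel}
As $J\to\infty$, uniformly over distinct nodes in $[a,b]$, the interpolating kernel has the following properties.
\begin{enumerate}
\item $[h]\lesssim1+A^{p-1}$, and $|\hat h-\phi_p|\lesssim(1+A^{p-1})|B|$ on $[a,b]$.
\item $\|h\|=O(1)$ if $p<1/2$, and $\|h\|^2\sim v_p(A)$ if $p\ge1/2$.
\end{enumerate}
In particular, $[h]=o(\|h\|)$ if $p\ge1/2$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:interp}. Now let $J$ be the smallest number of Fekete nodes for which $\max_{[a,b]}|B|\le n^{-1/2}$, and let $h_N$ be the interpolating kernel. Our estimators are $\hat M_{-1}=Y_N(0)$ and, for $p>-1$,
\[
\hat M_p=c_p\Big(\frac1p-\int_0^1x^pY_N(x)\,\dd x\Big)+S_N(h_N).
\]
They use only $P_NX$ and the interval $[a,b]$.

\begin{theorem}\label{thm:upper}
The following holds as $N\to\infty$.
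\begin{enumerate}
\item If $-1\le p<1/2$ and $p\ne0$, then $\sup_\M\E(\hat M_p-M_p)^2\lesssim1/n$.
\item If $p\ge1/2$, then $\sup_\M\E(\hat M_p-M_p)^2\le(1+o(1))\,r_N(p)$ with $r_N(p)$ from \eqref{eq:rate}. Moreover, for every model in $\M$,
\[
r_N(p)^{-1/2}(\hat M_p-M_p)\xrightarrow{d}\mathcal N(0,1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The case $p=-1$ is Lemma~\ref{lem:Y}. Otherwise, Lemma~\ref{lem:fekete} gives $J\sim\log n/(2V)$ and $A\sim\frac\kappa2\log n$. Combining \eqref{eq:split}, Lemma~\ref{lem:Y}, Proposition~\ref{prop:S} and Lemma~\ref{lem:kernel}(1), we get
\[
\sqrt n\,\|\hat M_p-M_p-Z_N(h_N)\|_{L^2(\Omega)}\le\epsilon\|h_N\|+C_\epsilon(1+A^{p-1}).
\]
For $p<1/2$, the right-hand side and $\|h_N\|$ are bounded. For $p\ge1/2$ we have $1+A^{p-1}=o(\|h_N\|)$ and $4\|h_N\|^2/n\sim r_N(p)$. As $\epsilon$ is arbitrary, the claims follow from the properties of $Z_N$.
\end{proof}

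\subsection{Statistical Inference: Optimality}

The lower bounds use only linear models with $\sigma=1$. The law of $P_NX$ then depends on $\mu$ alone.

\begin{lemma}\label{lem:info}
Let $\mu_\tau=\bar\mu+\tau\nu$, $|\tau|\le\tau_0$, be finitely supported probability measures on $[a,b]$. Put $g(t)=\int D^{-1}e^{-Dt}\nu(\dd D)$ and
\[
\sqrt{\mathcal I}=\frac{\sqrt n}2\,\|b^2g-g''\|+\frac{\sqrt N}2\,\big\|\sqrt t\,(b^2g+2bg'+g'')\big\|.
\]
The Hellinger distance between the laws of $P_NX$ under $\mu_{\pm\tau_0}$ is at most $\tau_0\sqrt{\mathcal I}$. Every estimator $\widetilde M$ based on $P_NX$ satisfies
\begin{equation}\label{eq:vt}
\sup_{|\tau|\le\tau_0}\E_\tau(\widetilde M-M_p)^2\ge\frac{\big(\int D^p\nu(\dd D)\big)^2}{\mathcal I+\pi^2/\tau_0^2}.
\end{equation}
\end{lemma}

\begin{proof}
The data are equivalent to the independent processes
\[
\dd y_k+by_k\,\dd t=\sum_j\sigma_j\big(\dd w_{j,k}+(b-D_j)\xi_{j,k}\,\dd t\big),\qquad k\le N.
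\]
The covariance operator $\Sigma_k$ of such a process is the identity plus the operator with kernel
\[
\int\Big((b-D)e^{-D|t-t'|}+(b-D)^2\,\frac{e^{-D|t-t'|}-e^{-D(t+t')}}{2D}\Big)\mu_\tau(\dd D).
\]
Both summands are positive semidefinite, so $\Sigma_k\ge I$. The operator $\Sigma_k$ is affine in $\tau$, and its derivative $\dot\Sigma_k$ has the kernel
\[
\tfrac12(b^2g-g'')(|t-t'|)-\tfrac12(b^2g+2bg'+g'')(t+t').
\]
Diagonalizing the Hilbert--Schmidt operators $\Sigma_k(0)^{-1/2}\dot\Sigma_k\Sigma_k(0)^{-1/2}$ turns the data into independent variables with laws $\mathcal N(0,1+\tau e_l)$, where $\sum e_l^2<\infty$. The Fisher information is
\[
\frac12\sum_k\|\Sigma_k^{-1/2}\dot\Sigma_k\Sigma_k^{-1/2}\|_\HS^2\le\frac12\sum_k\|\dot\Sigma_k\|_\HS^2\le\mathcal I.
\]
Integration in $\tau$ gives the Hellinger bound. The van Trees inequality \cite{GL} with the prior density $\tau_0^{-1}\cos^2(\pi\tau/2\tau_0)$, whose information is $\pi^2/\tau_0^2$, gives \eqref{eq:vt}. In both steps one may work with finitely many coordinates and pass to the limit by martingale convergence.
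\end{proof}

The least favourable perturbation is supported on the nodes that define the estimator.

\begin{proposition}\label{prop:lower}
Fix $p\ge1/2$, $\epsilon\in(0,1]$, $\delta\in(0,1)$ and a finitely supported probability measure $\mu_0$ on $[a,b]$. Consider the linear models with $\mu=(1-\epsilon)\mu_0+\epsilon\mu'$, where $\mu'$ is any probability measure on a given set of $J$ Fekete nodes. Their minimax mean squared error for $M_p$ is at least $(4-o(1))\,v_p(A)/n$ as $J\to\infty$, uniformly over $N$ with $2VJ\le(1-\delta)\log n$.
\end{proposition}

\begin{proof}
Let $h$ and $h^\circ$ be the interpolating kernels for $z_1,\dots,z_J$ and for $z_3,\dots,z_J$. Write $v=v_p(A)$. By Lemma~\ref{lem:kernel}, $\|h\|^2\sim\|h^\circ\|^2\sim v$ and $[h^\circ]=o(\sqrt v)$. The difference $h-h^\circ$ is orthogonal to $e^{-z_l\cdot}$ for $l\ge3$, so $\langle h,h^\circ\rangle=\|h^\circ\|^2$. Define
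\[
g=e^{-z_1\cdot}*e^{-z_2\cdot}*h^\circ=\sum_{l=1}^Jw_le^{-z_l\cdot},\qquad\nu=\sum_{l=1}^Jw_lz_l\,\delta_{z_l}.
\]
Then $g(0)=g'(0)=0$, so $\nu$ has total mass zero, and $g$ is the function in Lemma~\ref{lem:info}. From $\hat g(s)=\widehat{h^\circ}(s)/((s+z_1)(s+z_2))$ we obtain
\begin{equation}\label{eq:g}
\|g\|+\|g'\|+\|g''-h^\circ\|+[g]+[g']+[g'']+\int_{\mathbb R}|\hat g(\ii\omega)|\,\dd\omega\lesssim[h^\circ].
\end{equation}

\emph{The information.} By \eqref{eq:g}, \eqref{eq:hankel} and $NJ\lesssim n$,
\[
\mathcal I\le(1+o(1))\,nv/4.
\]

\emph{The functional.} The interpolation property gives
\[
\int D\phi_p(D)\,\nu(\dd D)=\sum_lw_lz_l^2\,\hat h(z_l)=\langle h,g''\rangle\sim v.
\]
Since $\operatorname{Re}\hat g(\ii\omega)=\int(D^2+\omega^2)^{-1}\nu(\dd D)$, formula \eqref{eq:stieltjes} shows that
\[
\Big|\int\frac{\nu(\dd D)}{D+x}\Big|\le\frac1\pi\int_{\mathbb R}|\hat g(\ii\omega)|\,\dd\omega=o(\sqrt v)
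\]
uniformly in $x\in[0,1]$. Hence $\int D^p\nu(\dd D)\sim v$ by \eqref{eq:split}.

\emph{Positivity.} Let $g_l\in\mathcal E$ have the Laplace transform
\[
\hat g_l(s)=\frac{2z_l}{s+z_l}\,\frac{B_l(s)}{B_l(z_l)}.
\]
It equals one at $z_l$ and vanishes at the other nodes, so $w_l=\langle g,g_l\rangle$. Since $|B_l|=1$ on the imaginary axis, $\|g_l\|=\sqrt{2z_l}/|B_l(z_l)|$. By Lemma~\ref{lem:fekete},
\[
\|\nu\|_{\mathrm{TV}}\lesssim J\|g\|e^{VJ}\lesssim J^{p+1}n^{(1-\delta)/2}=o(\sqrt n).
\]
Take $\bar\mu=(1-\epsilon)\mu_0+\epsilon|\nu|/\|\nu\|_{\mathrm{TV}}$ and $\tau_0=\epsilon/\|\nu\|_{\mathrm{TV}}$. All $\mu_\tau$ with $|\tau|\le\tau_0$ are of the required form, and $\tau_0^{-2}=o(n)$. The right-hand side of \eqref{eq:vt} is therefore at least $(4-o(1))v/n$.
\end{proof}

\begin{theorem}\label{thm:minimax}
Fix $\epsilon\in(0,1]$ and a finitely supported probability measure $\mu_0$ on $[a,b]$. Let $\M'\subset\M$ contain the linear models with $\mu=(1-\epsilon)\mu_0+\epsilon\mu'$, for all finitely supported probability measures $\mu'$ on $[a,b]$. For example, $\M'=\M$. Then, with the infimum over all estimators based on $P_NX$,
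\[
\inf_{\widetilde M}\sup_{\M'}\E(\widetilde M-M_p)^2\ \begin{cases}\ \asymp1/n,&-1\le p<1/2,\ p\ne0,\\ \ \sim r_N(p),&p\ge1/2.\end{cases}
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds. For $p\ge1/2$, apply Proposition~\ref{prop:lower} with $J=\lfloor(1-\delta)\log n/(2V)\rfloor$. Then $A\sim(1-\delta)\frac\kappa2\log n$, and we let $\delta\downarrow0$. For the remaining $p$, apply Lemma~\ref{lem:info} with
\[
\bar\mu=(1-\epsilon)\mu_0+\tfrac\epsilon2(\delta_a+\delta_b),\qquad\nu=\delta_b-\delta_a,\qquad\tau_0=\epsilon/2,
\]
for which $\mathcal I\lesssim n$.
\end{proof}

\subsection{The Number of Species and the Full Distribution}

Let $\M_m\subset\M$ consist of the models for which $\mu$ has at most $m$ atoms. No separation of the atoms is assumed. We write $W_1$ for the Wasserstein distance. Infima are again over estimators based on $P_NX$.

\begin{theorem}\label{thm:species}
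The following holds for all large $N$.
\begin{enumerate}
\item Uniformly in $m\ge2$,
\[
\inf_{\widetilde M}\sup_{\M_m}\E(\widetilde M-M_1)^2\asymp\frac{\min(m,\log n)}n.
\]
\item For each fixed $m\ge1$, with constants depending on $m$ in the first relation,
\[
\inf_{\tilde\mu}\sup_{\M_m}\E W_1(\tilde\mu,\mu)\asymp n^{-1/(4m-2)},\qquad\inf_{\tilde\mu}\sup_{\M}\E W_1(\tilde\mu,\mu)\asymp\frac1{\log n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $u(s)=(s-1)/(s+1)$. The kernel $h^{(l)}$ with Laplace transform $(u(s)^l-(-1)^l)/s$ has $\|h^{(l)}\|+[h^{(l)}]\lesssim l$, because this transform is bounded by $\min(2l,2/|\omega|)$ at $s=\ii\omega$. By Proposition~\ref{prop:S}, $S_N(h^{(l)})+(-1)^l$ estimates $\int u^l\dd\mu$ with error $O(l/\sqrt n)$ in $L^2(\Omega)$. Let $\hat\mu$ be a measurable minimizer of
\[
\mu'\mapsto\sum_{l\ge1}2^{-l}\Big|S_N(h^{(l)})+(-1)^l-\int u^l\dd\mu'\Big|
\]
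over the probability measures on $[a,b]$. In the case of $\M_m$ we minimize over those with at most $m$ atoms. The triangle inequality gives, uniformly in $m$,
\begin{equation}\label{eq:eta}
\eta:=\sum_{l\ge1}2^{-l}\Big|\int u^l\,\dd(\hat\mu-\mu)\Big|,\qquad\|\eta\|_{L^2(\Omega)}\lesssim n^{-1/2}.
\end{equation}

(1) For $m\ge\log n$ the upper bound is Theorem~\ref{thm:upper}. Otherwise take $\hat h=1-u^J$, for which $\|h\|^2\lesssim J$ and $[h]\le2$, and use
\[
\widetilde M=S_N(h)+\int D\,u(D)^J\hat\mu(\dd D).
\]
Its error is $\int Du^J\dd(\hat\mu-\mu)$ plus a term of mean square $O(J/n)$.

Choose $r<r'<1$ with $|u|\le r$ on $[a,b]$. In the variable $u$, the integrand is $u^J(1+u)/(1-u)$. We replace it by its interpolation polynomial at the at most $2m$ atoms of $\hat\mu-\mu$. By Cauchy's formula on $|u|=r'$, the divided differences of order $l$ are $O((r')^J(r'-r)^{-l})$. Newton's form then shows that all coefficients are at most $C^m(r')^J$. After enlarging $C$,
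\[
\Big|\int Du^J\dd(\hat\mu-\mu)\Big|\le C^m(r')^J\eta.
\]
Taking for $J$ a sufficiently large fixed multiple of $m$ proves the upper bound.

For the lower bound, use Proposition~\ref{prop:lower} with $\epsilon=1$, $\delta=1/2$ and $J=\min(m,\lfloor\log n/(4V)\rfloor)$. This covers all $m$ above a fixed constant. For the other $m\ge2$, use Lemma~\ref{lem:info} on the segment between $\delta_a$ and $\delta_b$.

(2) We use the moment comparison theorem of \cite[Section 3]{WY}. It states that if two probability measures on $[-1,1]$ have at most $m$ atoms each, and their first $2m-1$ moments differ by at most $\delta$, then their $W_1$-distance is $O(m\delta^{1/(2m-1)})$. Since $u$ is bi-Lipschitz on $[a,b]$, \eqref{eq:eta} gives the upper bound on $\M_m$.

On $\M$, Jackson's theorem approximates any $1$-Lipschitz function vanishing at $a$ within $O(1/J)$ by a polynomial in $u$ of degree $J$. This polynomial is bounded on the interval $u([a,b])$, so its coefficients are at most $C^J$. Thus $W_1(\hat\mu,\mu)\lesssim1/J+C^J\eta$ after enlarging $C$. Take $J=\lfloor c\log n\rfloor$ with small $c$.

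For the lower bounds, let $J\delta\le b-a$ and
\[
\nu=2^{1-J}\sum_{l=0}^J(-1)^l\binom Jl\delta_{a+l\delta}=\nu_+-\nu_-.
\]
Here $\nu_\pm$ are probability measures, and $W_1(\nu_+,\nu_-)\ge\delta$. Integration against $\nu$ is a finite difference of order $J$. Cauchy's estimate on discs of radius $a/2$ therefore gives
\[
|g|+|g'|+|g''|\lesssim(J\delta/a)^Je^{-at/2}.
\]
By Lemma~\ref{lem:info}, the laws under $\nu_\pm$ have Hellinger distance $O(\sqrt n\,(J\delta/a)^J)$. For $\M_m$ take $J=2m-1$ and $\delta=cn^{-1/(2J)}$; then $\nu_\pm$ have $m$ atoms each. For $\M$ take $J=\lceil\log n\rceil$ and $\delta=c/J$. If $c$ is small, the Hellinger distance is below $1/2$ in both cases, and Le Cam's two-point bound finishes the proof.
\end{proof}

\section{Application to Intracellular Signaling Networks}\label{sec:appl}

Suppose that a labelled molecule switches between $m$ binding states according to an irreducible Markov chain with generator $G$ and invariant law $(\pi_j)$. Then $F^j=\sum_lG_{lj}U^l$, which is covered by Proposition~\ref{prop:kin}. By first-order perturbation theory, the leading eigenvalue of $G^T-\lambda\operatorname{diag}(D_j)$ is $-\lambda\sum_j\pi_jD_j+O(\lambda^2)$. On long scales the total concentration thus spreads with diffusivity $\sum_j\pi_jD_j$. If the noise variance of each state is proportional to its occupancy, this number is $M_1$. For other noise models, the weights of $\mu$ have to be interpreted accordingly.

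The two means can be far apart. For equally weighted states with diffusivities $0.1$ and $10$, the spectral estimator converges to about $0.198$, while $M_1=5.05$. In general $M_1M_{-1}\ge1$, with equality only if $\mu$ is a point mass. A gap between $\hat M_1$ and $1/\hat M_{-1}$ that persists as $N\to\infty$ thus shows that several diffusivities contribute to the signal.

For planar data, Weyl's law gives $n\sim2\pi TN^2/|\mathcal D|$. By Theorem~\ref{thm:upper},
\[
\hat M_1\pm\frac{1.96}{N}\sqrt{\frac{2\kappa|\mathcal D|\log N}{\pi T}}
\]
is an asymptotic $95\%$ confidence interval for $M_1$. It requires no knowledge of the kinetics, the noise parameters or the number of species.

Invariance under rescaling and under convolution is emphasized in \cite{PFA}. The $y_k$ do not change when each mode of $X$ is multiplied by a positive number. Hence $\hat M_p$ and $\hat\mu$ are exactly invariant under intensity rescaling and under convolution with any even kernel with positive Fourier coefficients, such as a periodized Gaussian.

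\section{Discussion and Further Research}\label{sec:disc}

Within the class $\M$, the effective diffusivity reported by the spectral method is a harmonic mean. It belongs to the range of moments that can be estimated at the parametric rate, and this range ends at $p=1/2$. Beyond that point the loss is only logarithmic, although the distribution $\mu$ itself is very hard to recover.

Our results are asymptotic, and we have not tested the estimators on data. The approach to the exact constant may be slow, since the error terms are only controlled on a logarithmic scale. Sampling in time and measurement noise will matter, because $\hat M_1$ uses lags shorter than the relaxation time of a mode. We have also not treated correlated noise between species, moments of order $p<-1$, or adaptation to an unknown interval $[a,b]$. For $d\ge3$ the second bound in \eqref{eq:Nn} fails, so our argument no longer makes the reaction terms negligible.

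\appendix

\section{Additional Proofs}

\subsection{Proof of Proposition~\ref{prop:kin}}\label{app:kin}

Put $r_1=2\gamma+1$ and $r_0=r_1-d/2>1$, and fix $r$ with $\max(d/2,r_1-2)<r<r_0$. In this proof, constants depend on the system and $\tau=|t-t'|$. Bounds on random variables are meant in every $L^q(\Omega)$, $q<\infty$, uniformly in time.

Split $U=\bar U+\tilde U$, where $\bar U$ is the stochastic convolution. For small $\beta_0>0$, the variances of its modes give
\begin{gather*}
|P_N\bar U_t|_{r_1}\lesssim\sqrt N,\qquad|P_N(\bar U_t-\bar U_{t'})|_{r_1}\lesssim\sqrt N(\lambda_N\tau)^{\beta_0},\\
|(I-P_N)\bar U_t|_0\lesssim\lambda_N^{-r_0/2},
\end{gather*}
and $\bar U$ has all moments in $C^{\beta_0}([0,T];H^r)$.

We use the standard composition estimates, cf.\ \cite[Section 2.8]{BCD}. For $f=f_{jl}$ and $\rho>0$,
\begin{align*}
|f(v)|_\rho&\le C(1+|v|_\rho),\\
|f(v)-f(v')|_\rho&\le C\big(|v-v'|_\rho+\|v-v'\|_\infty(1+|v|_\rho+|v'|_\rho)\big),
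\end{align*}
where $C$ grows at most polynomially in $\|v\|_\infty+\|v'\|_\infty$. Gronwall's lemma bounds $U$, and hence $F$, in $L^2(\mathcal D)$. Parabolic smoothing bounds $\tilde U$ in $H^\rho$ for $\rho<2$, and hence in $L^\infty$. Alternating the composition estimate with parabolic smoothing, we reach $\sup_t|F_t|_r\lesssim1$ in finitely many steps. Since $r_1<r+2$, it follows that $\tilde U$ has all moments in $C^{\beta_0}([0,T];H^{r_1})$, after decreasing $\beta_0$.

For $N'\ge N$, let $F'$ be obtained from $F$ by evaluating the $f_{jl}$ at $P_{N'}\bar U+\tilde U$, leaving the factors $\psi_l$ unchanged. The new argument is bounded and H\"older continuous in time with values in $H^r\subset L^\infty$, uniformly in $N'$. The factors $\psi_l$ are also bounded and H\"older continuous in time. Therefore
\[
|F'_t|_{r_1}\lesssim\sqrt{N'},\qquad|F'_t-F'_{t'}|_{r_1}\lesssim\sqrt{N'}(\lambda_{N'}\tau)^{\beta_0}.
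\]
As the $f_{jl}$ are Lipschitz,
\[
|P_N(F_t-F'_t)|_{r_1}\lesssim\lambda_N^{r_1/2}\lambda_{N'}^{-r_0/2}\asymp\sqrt N\,(N/N')^{r_0/d}.
\]
The choice $N'=N$ gives the first bound in $(F_{R,\beta})$, and also the second one if $\lambda_N\tau\ge1$. If $0<\lambda_N\tau<1$, take $N'=\lceil N(\lambda_N\tau)^{-\delta}\rceil$, where $\delta(1/2+2\beta_0/d)=\beta_0/2$. This gives the second bound with $\beta=\min(\beta_0/2,\delta r_0/d)$. \qed

\subsection{Proof of Proposition~\ref{prop:S}}\label{app:S}

Let $\mathsf H_k$ be the operator on $L^2(0,\ell_k)$ with kernel $\frac12h(|t-t'|)$. Its norm is at most $[h]$, and
\begin{equation}\label{eq:HS}
2\|\mathsf H_k\|_\HS^2=\int_0^\infty(\ell_k-t)_+h(t)^2\,\dd t\le\ell_k\|h\|^2.
\end{equation}

\emph{The fluctuation.} Approximation by Riemann sums shows that the centered double integral of $\bar y_k$ has the law of $\sum_le_{k,l}(\zeta_l^2-1)$. Here the $\zeta_l$ are independent standard normal variables and the $e_{k,l}$ are the eigenvalues of $Q_k^{1/2}\mathsf H_kQ_k^{1/2}$. By independence in $k$ and $Q_k\le I$,
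\[
\E Z_N(h)^2=\frac8{n^2}\sum_k\|Q_k^{1/2}\mathsf H_kQ_k^{1/2}\|_\HS^2\le\frac{4\|h\|^2}n.
\]
We also have
\[
\|Q_k^{1/2}\mathsf H_kQ_k^{1/2}-\mathsf H_k\|_\HS\le2[h]\,\|I-Q_k\|_\HS\lesssim[h]\sqrt{\ell_k}.
\]
For the kernels $h_N$ in the statement, \eqref{eq:hankel} and \eqref{eq:HS} give $2\sum_k\|\mathsf H_k\|_\HS^2\ge n(\|h_N\|^2-[h_N]^2)$. Hence $\E Z_N(h_N)^2\sim4\|h_N\|^2/n$. The coefficients of $Z_N(h_N)$ are at most $2[h_N]/n$ in modulus, which is negligible compared with its standard deviation. Lyapunov's theorem gives the normal limit.

\emph{The mean.} By \eqref{eq:Q}, the mean of $-2$ times the double integral of $\bar y_k$ is the $\mu$-average of
\[
D\iint_{0<t'<t<\ell_k}h(t-t')\big(e^{-D(t-t')}+e^{-D(t+t')}\big)\dd t'\dd t=\ell_kD\hat h(D)+\langle h,\psi\rangle,
\]
where
\[
\psi(t)=-D\min(t,\ell_k)e^{-Dt}+\tfrac12\big(e^{-Dt}-e^{-D(2\ell_k-t)}\big)_+.
\]
The $L^1$-norm and the total variation of $\psi$ are uniformly bounded, so $|\hat\psi(\ii\omega)|\lesssim(1+|\omega|)^{-1}$. Splitting Plancherel's formula at a large frequency gives $|\langle h,\psi\rangle|\le\epsilon\|h\|+C_\epsilon[h]$. The total bias is at most $N/n$ times this bound.

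\emph{The reaction terms.} The double integral of $y_k$ exceeds that of $\bar y_k$ by
\[
\langle\Xi_k,\tilde y_k'\rangle+\langle\mathsf H_k\tilde y_k',\tilde y_k'\rangle,\qquad\Xi_k(t)=\int_0^{\ell_k}h(|t-t'|)\,\dd\bar y_k(t').
\]
The order of integration may be exchanged here, because $h*\tilde y_k'$ is adapted and absolutely continuous, so that its It\^o integral can be evaluated pathwise by parts. By Lemma~\ref{lem:nonlin}, the quadratic terms sum to $O(N[h])$ in $L^2(\Omega)$.

The process $\Xi_k$ is centered Gaussian with covariance operator $4\mathsf H_kQ_k\mathsf H_k$. Thus
\[
\E\|\Xi_k\|^2\le2\ell_k\|h\|^2,\qquad\E\|\Pi_L\Xi_k\|^2\le4L[h]^2,
\]
and the fourth moments are comparable to the squares of these. Fix $\delta\in(0,1)$ and put $L=\lceil\lambda_N/\delta\rceil$. For $k>\delta N$ we have $L\le C_\delta\lambda_k$. Decompose
\begin{align*}
\sum_{k\le N}\langle\Xi_k,\tilde y_k'\rangle={}&\sum_{k\le\delta N}\langle\Xi_k,\tilde y_k'\rangle+\sum_{\delta N<k\le N}\langle\Pi_L\Xi_k,\tilde y_k'\rangle\\
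&+\sum_{\delta N<k\le N}\langle\Xi_k,(I-\Pi_L)\tilde y_k'\rangle.
\end{align*}
To each sum apply the Cauchy--Schwarz inequality with weights $\lambda_k^{\pm1}$, then H\"older's inequality in $\Omega$ and Lemma~\ref{lem:nonlin}. For the first sum, the lemma is used with $\lfloor\delta N\rfloor$ modes. The three $L^2(\Omega)$-norms are bounded by constant multiples of
\[
\delta N\|h\|,\qquad C_\delta^{1/2}N[h],\qquad\delta^\beta N\|h\|.
\]
Choose $\delta$ small, divide by $n$ and use \eqref{eq:Nn}. \qed

\subsection{Proofs of Lemmas~\ref{lem:fekete} and~\ref{lem:kernel}}\label{app:interp}

\begin{proof}[Proof of Lemma~\ref{lem:fekete}]
For $x>0$, $\mathcal G(s,x)=\log|(s+x)/(s-x)|$ is the Green function of the right half-plane. We use the following facts from \cite[Section II.5]{ST}. The energy $\iint\mathcal G\,\dd\mu'\dd\mu'$ has a unique minimizer $\mu^*$ among the probability measures on $[a,b]$. The minimal value $V$ is positive and finite. The potential $\int\mathcal G(\cdot,x)\mu^*(\dd x)$ is continuous and equals $V$ on $[a,b]$.

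Fekete nodes minimize $E_J=\sum_{l\ne l'}\mathcal G(z_l,z_{l'})$. Averaging over independent nodes with law $\mu^*$ gives $E_J\le J(J-1)V$. By truncating $\mathcal G$, any weak limit point of their empirical measures has energy at most $V$. So these measures converge to $\mu^*$, and $E_J\sim VJ^2$.

The function $-\log|B_l|$ attains its minimum over $[a,b]$ at $z_l$, and its $\mu^*$-average is $(J-1)V$. Hence $|B_l(z_l)|\ge e^{-VJ}$. Averaging $-\log|B|$ in the same way gives the first inequality in
\[
e^{-VJ}\le\max_{[a,b]}|B|\le\min_l|B_l(z_l)|\le e^{-E_J/J}.
\]
The other two follow from $|B|\le|B_l|$ and $\prod_l|B_l(z_l)|=e^{-E_J}$.

It remains to show $2\int x\,\mu^*(\dd x)=\kappa V$. Consider
\[
\Psi(s)=\operatorname{Re}\int_s^\infty\frac{\dd\zeta}{\sqrt{(\zeta^2-a^2)(\zeta^2-b^2)}},
\]
with the branch of the root that behaves like $\zeta^2$ at infinity. The differential is purely imaginary along $[a,b]$ and along the imaginary axis. So $\Psi$ is single-valued and harmonic in the right half-plane minus $[a,b]$, vanishes on the imaginary axis and at infinity, and is constant on $[a,b]$. The substitution $\zeta=b/t$ shows that this constant is $K(a/b)/b=1/\kappa$. By the maximum principle, the potential of $\mu^*$ equals $\kappa V\Psi$. Comparing the coefficients of $1/s$ as $s\to+\infty$ proves the claim.
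\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Let $J$ be so large that $A>4\max(1,b)$. Define a complex measure $\varrho$, carried by the segment $[1,A]$ and the circle $|x|=A$, by
\[
\int f\,\dd\varrho=c_p\int_1^Af(x)x^{p-1}\dd x-\frac{A^p}{2\pi}\int_{-\pi}^\pi f(-Ae^{\ii\varphi})e^{\ii p\varphi}\dd\varphi.
\]
For $p>0$, Cauchy's formula on the disc $|\zeta|<A$ slit along the negative axis gives
\[
D^{p-1}=c_p\int_0^1\frac{x^{p-1}\dd x}{D+x}+\int\frac{\varrho(\dd x)}{D+x},\qquad D\in[a,b].
\]
Comparison with \eqref{eq:split} shows that $\phi_p(D)=\int(D+x)^{-1}\varrho(\dd x)$. By analytic continuation in $p$, this holds for all $p>-1$, $p\ne0$.

Put
\[
\Theta(s,x)=\frac{1-B(s)B(x)}{s+x}.
\]
Since $B(x)B(-x)=1$, the singularity at $s=-x$ is removable. So $\Theta(\cdot,x)$ is the Laplace transform of an element $h_x$ of the complexification of $\mathcal E$. From $\Theta(z_l,x)=1/(z_l+x)$ we get $\int_0^\infty h_xg\,\dd t=\hat g(x)$ for $g\in\mathcal E$, where $\hat g$ is continued as a rational function. We also get $h=\int h_x\,\varrho(\dd x)$. Consequently,
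\begin{equation}\label{eq:rep}
\phi_p(D)-\hat h(D)=B(D)\int\frac{B(x)}{D+x}\varrho(\dd x),\qquad\|h\|^2=\iint\Theta\,\dd\varrho\,\dd\varrho.
\end{equation}

We need some bounds on $B$. It has modulus at most one on the closed right half-plane. Taking logarithms factor by factor gives, for some $c>0$,
\begin{equation}\label{eq:B}
B(x)=e^{-A/x+O(A^{-2})}\quad(|x|\ge A/2),\qquad|B(x)|\le e^{-cA/x}\quad(x\ge1).
\end{equation}
For $x\in[1,A]$ and $\operatorname{Re}s\ge0$ we have $|\Theta(s,x)|\le2/|s+x|\le2/x$. For $|x|=A$ we claim that
\begin{equation}\label{eq:circle}
|\Theta(s,x)|\lesssim1/A\qquad\text{if }\operatorname{Re}s\ge0\text{ or }|s|=A.
\end{equation}
This is immediate if $|s+x|\ge A/4$. Otherwise it follows from \eqref{eq:B} and the maximum principle on the disc $|s+x|\le A/4$.

The circle carries total variation $A^p$, and $|c_p|\int_1^Ax^{p-2}\dd x\lesssim1+A^{p-1}$; note that $c_1=0$. With \eqref{eq:rep}, this proves (1).

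\emph{The case $p\le1/2$.} On the circle, $\int|h_x|^2\dd t=\Theta(x,\bar x)\lesssim1/A$. The part of $h$ coming from the circle therefore has norm $O(A^{p-1/2})=O(1)$. The part coming from the segment has squared norm
\[
c_p^2\int_1^A\!\!\int_1^A\frac{1-B(x)B(x')}{x+x'}\,(xx')^{p-1}\dd x\,\dd x'.
\]
Since $x+x'\ge2\sqrt{xx'}$, this is bounded for $p<1/2$. For $p=1/2$, the term containing $B$ is at most $(\int_1^Ax^{-1}e^{-cA/x}\dd x)^2=O(1)$. The other term equals
\[
\frac1{\pi^2}\int_1^A\frac{\dd x}x\int_{1/x}^{A/x}\frac{\dd t}{(1+t)\sqrt t}=\frac{\log A}\pi+O(1).
\]

\emph{The case $p>1/2$.} Let $\varrho_1$ be defined like $\varrho$, but with the segment $(0,1]$ and the unit circle. Substitute $x=A\xi$ and $x'=A\xi'$ in \eqref{eq:rep}. By \eqref{eq:B}, $B(A\xi)\to e^{-1/\xi}$ for each fixed $\xi$ on the segment or the circle. The function $A\Theta(A\xi,A\xi')$ is dominated by $2/(\xi+\xi')$ when both variables are on the segment, and by a constant otherwise, see \eqref{eq:circle}. This bound is integrable because $p>1/2$. Hence
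\begin{align*}
\frac{\|h\|^2}{A^{2p-1}}&\longrightarrow\iint\frac{1-e^{-1/\xi-1/\xi'}}{\xi+\xi'}\,\varrho_1(\dd\xi)\varrho_1(\dd\xi')\\
&=\int_0^1\Big(\int\xi^{-1}e^{-t/\xi}\varrho_1(\dd\xi)\Big)^2\dd t.
\end{align*}
The substitution $\zeta=-1/\xi$ turns the inner integral into Hankel's integral
\[
\frac1{2\pi\ii}\int\zeta^{-p}e^{t\zeta}\,\dd\zeta=\frac{t^{p-1}}{\Gamma(p)},
\]
taken along a contour that encircles the negative axis. The limit is therefore $1/((2p-1)\Gamma(p)^2)$. All estimates are uniform in the nodes, which proves (2).
\end{proof}

\end{document}
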